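\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}

\title{\textbf{The Gain from Joint Training in Multi-Task ReLU Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With univariate inputs, a multi-task shallow ReLU network of minimal weight norm can be assembled without any communication between tasks: each task connects its own dots. This paper asks how much is lost by forbidding communication when there are $T$ tasks and $N$ inputs in $\R^d$. We compare joint training with the best rule that fits each task from its own labels, common neurons being merged afterwards. For independent tasks, $d\ge2$ and $N\ge d^{20}$, we prove that the largest possible ratio of expected weight decay costs is, up to absolute constants,
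\[
\sqrt{\min\Big\{T,\ \frac{d\log N}{\log(d\log N)}\Big\}} .
\]
The upper bound is achieved by one fixed kernel together with private neurons for each task. If independence is weakened to exchangeability, the ratio can be a power of $N$, even in the plane. If the private neurons are removed, the worst-case ratio for normalized i.i.d.\ tasks is $1+\Theta(\min\{N^{1/2}T^{-1/4},NT^{-1/2}\})$, so a fixed kernel becomes competitive only after order $N^2$ tasks.
\end{abstract}

\section{Introduction}
\citet{nakhleh} proved that, for univariate inputs, straight-line interpolation of every task is always a minimum-norm multi-task ReLU network, and is almost always the only one when there are at least two tasks. The other tasks thus help to select this solution, yet their labels do not appear in it. We ask whether this persists in higher dimensions: \emph{to obtain the benefit of multi-task training, does a task need to see the other tasks?}

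We consider networks $f=(f_1,\dots,f_T):\R^d\to\R^T$ of any finite width,
\begin{equation}\label{eq:net}
f(x)=\sum_k v_k\,\sigma_{\theta_k}(x)+\text{(affine function of $x$)},\qquad \sigma_\theta(x)=(w^\top x-b)_+,
\end{equation}
with $v_k\in\R^T$ and $\theta=(w,b)\in\mathbb S^{d-1}\times\R$. Neurons with the same hyperplane differ by an affine function, so they can be merged. Once this is done, $v_k$ is the jump of the normal derivative of $f$ across the $k$th hyperplane, and the \emph{representational cost} is
\[
R(f)=\sum_k\|v_k\|_2 .
\]
This is half the least sum of squared input and output weights that realizes $f$, when the biases and the affine term are not penalized. Fix a set $X\subset\R^d$ of $N$ inputs, let $y_t\in\R^N$ hold the labels of task $t$, and put $Y=(y_1,\dots,y_T)$. Joint training with weight decay attains
\begin{equation}\label{eq:joint}
R^*(Y)=\min\{R(f): f_t|_X=y_t,\ t=1,\dots,T\}.
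\end{equation}

A \emph{rule} $S=(S_1,\dots,S_T)$ consists of Borel maps, each of which sends a label vector $y\in\R^N$ to a scalar network interpolating $y$. It produces the multi-task network $SY=(S_1y_1,\dots,S_Ty_T)$. A neuron chosen by several tasks is shared in this network and is charged accordingly. For random labels $Y$ with law $P$ and $0<\E R^*(Y)<\infty$, the \emph{gain from joint training} is
\begin{equation}\label{eq:gain}
G(X,P)=\inf_S\frac{\E R(SY)}{\E R^*(Y)}\ \ge 1 .
\end{equation}
The rule may depend on $X$ and $P$. It is denied only the realized labels of the other tasks. Theorem 3.1 of \citet{nakhleh} shows that $G(X,P)=1$ whenever $d=1$.

We obtain three results for $d\ge2$.
\begin{enumerate}[wide,labelwidth=!,labelindent=0pt]
\item[\bf The Sharp Gain for Independent Tasks.] We determine the largest gain, simultaneously in $d$, $N$ and $T$, up to absolute constants (Theorem~\ref{th:main}). It is unbounded in the plane, but in fixed dimension it is only of order $\sqrt{\log N/\log\log N}$. We also identify a family of rules that is within a factor $\sqrt2$ of the best rule for every $X$ and every product law.
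\item[\bf Exchangeability Is Not Enough.] For exchangeable tasks the gain can reach order $N^{(d-1)/(2d+1)}$, and it never exceeds $N^{1/2}$ (Theorem~\ref{th:exch}). In fixed dimension, therefore, polynomial gains exist and require dependence between tasks.
\item[\bf A Kernel Alone Needs $N^2$ Tasks.] For normalized i.i.d.\ tasks, we find the sharp rate at which the best fixed kernel method approaches the cost of joint training (Theorem~\ref{th:kernel}).
\end{enumerate}
Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

\section{Related Works}
\paragraph{Multi-task ReLU networks:}
\citet{shenouda} studied the vector-valued cost $R$, proved a representer theorem with at most $N^2$ neurons, and showed that weight decay promotes neuron sharing. See also \citet{heiss} and \citet{lippl}. The closest work is \citet{nakhleh}. Besides the univariate theorem, they show that each of many exchangeable tasks approximately solves a kernel problem. That kernel is built from the jointly trained neurons, so it depends on the labels of all tasks and does not define a rule in our sense. \citet{dittrich} separate joint from separate approximation in terms of the number of bits in the weights. We are not aware of earlier bounds on \eqref{eq:gain} for $d\ge2$ beyond the elementary $\sqrt T$ and the classical $\sqrt N$ discussed next.

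\paragraph{Networks and kernels:}
The cost $R$ was characterized by \citet{savarese} and \citet{ongie}. Linear methods are known to be suboptimal for approximation and estimation in the associated space \citep{siegel,parhi}. Writing a group penalty as a minimum over kernels is standard \citep{argyriou}, and its link with optimal design appears in \citet{sagnol}. The bound $G\le\sqrt N$ is a form of the theorem of \citet{kadec} on projection constants, which we derive from the design of \citet{kiefer}. The single-task case of Theorem~\ref{th:kernel} also concerns a projection constant; our subject is the dependence on $T$. Its proof uses trace duality \citep{garling} and a leave-one-out argument similar to that of \citet{mourtada}.

\paragraph{Optimization without communication:}
Our definition of a rule parallels oblivious network design \citep{gupta} and universal set cover. For set cover, \citet{grandoni} showed that independent requests reduce a polynomial loss to a logarithmic one. Theorems~\ref{th:main} and~\ref{th:exch} establish a contrast of this kind for ReLU networks. Splitting each task into a shared and a private part recalls the ``dirty model'' of \citet{jalali}, and the decomposition of sums of independent variables into $L^2$ and $L^1$ parts \citep{johnson}. The point set in Theorem~\ref{th:exch} combines the incidence grid of \citet{elekes} with Erd\H os's modular moment curve \citep[see][]{roth}.

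\section{Independent Tasks}\label{sec:indep}
Let $V\subset\R^N$ be the orthogonal complement of the affine functions on $X$, let $\Pi$ be the projection onto $V$, and put $\phi_\theta=\Pi(\sigma_\theta|_X)$. This vector depends only on the hyperplane of $\theta$. The affine term of \eqref{eq:net} can be chosen so that $f$ interpolates $Y$ exactly when
\begin{equation}\label{eq:interp}
\Pi y_t=\sum_k v_{kt}\phi_{\theta_k},\qquad t=1,\dots,T .
\end{equation}
The vectors $\phi_\theta$ form a compact set, since they vanish for large $|b|$. They span $V$, since a piecewise linear ridge function in a generic direction can interpolate any labels. Hence, for one task, $R^*$ is a norm on $V$ with unit ball $\operatorname{conv}\{\pm\phi_\theta\}$, and
\begin{equation}\label{eq:dualball}
R^*(y)=\max_{\lambda\in\mathcal B}\ip\lambda y,\qquad \mathcal B=\{\lambda\in V:|\ip\lambda{\phi_\theta}|\le1\text{ for all }\theta\}.
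\end{equation}
The Cauchy--Schwarz and triangle inequalities give
\begin{equation}\label{eq:mink}
T^{-1/2}\sum_tR(f_t)\le\Big(\sum_tR(f_t)^2\Big)^{1/2}\le R(f)\le\sum_tR(f_t),
\end{equation}
and the same inequalities follow for $R^*$.

Every finitely supported nonnegative measure $\mu=\sum_k\mu_k\delta_{\theta_k}$ defines a \emph{hybrid rule} $S_\mu$, which treats all tasks alike. Given $y$, it solves
\begin{equation}\label{eq:hybrid}
h_\mu(y)=\min_{u,g}\ \frac12\sum_k\mu_ku_k^2+R(g)\quad\text{subject to}\quad\Big(\sum_k\mu_ku_k\sigma_{\theta_k}+g\Big)\Big|_X=y
\end{equation}
over real coefficients $u_k$ and scalar networks $g$, and returns the function in parentheses. Ties are broken measurably. The first summand lies in the reproducing kernel Hilbert space of
\[
\kappa_\mu(x,x')=\sum_k\mu_k\sigma_{\theta_k}(x)\sigma_{\theta_k}(x')
\]
and uses neurons agreed on in advance. The second consists of private neurons, for which the task pays in full.

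\subsection{Characterization of the Gain}
\begin{theorem}\label{th:main}
\begin{enumerate}[label=(\roman*)]
\item Let $X$ be any $N$ points in $\R^d$, and let $y_1,\dots,y_T$ be independent and integrable. With $L=(d+1)\log(5N+5)$,
\[
\inf_\mu\E R(S_\mu Y)\le\sqrt{\min\Big\{T,\ 1+\frac{8L}{\log L}\Big\}}\ \E R^*(Y).
\]
Moreover, $\inf_\mu\E R(S_\mu Y)\le\sqrt2\,\inf_S\E R(SY)$.
\item For all $d\ge2$, $T\ge1$ and $N\ge d^{20}$, there are a set $X\subset\R^d$ of at most $N$ points and a law $P$ with i.i.d.\ tasks such that
\[
G(X,P)\ge c\,\sqrt{\min\Big\{T,\ \frac{d\log N}{\log(d\log N)}\Big\}} .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
For fixed $d\ge2$, the largest gain over all sets of at most $N$ inputs and any number of independent tasks is of order $\sqrt{\log N/\log\log N}$. For $d^{20}\le N\le d^{O(1)}$, the largest gain with $T$ independent tasks is of order $\sqrt{\min\{T,d\}}$.
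\end{corollary}

\begin{remark}
Joint training can be cheaper by a factor $\sqrt T$ than keeping $T$ disjoint networks. Part (i) says that, for independent tasks, all but a factor $O(\sqrt{d\log N})$ of this saving can be obtained by agreeing on a kernel before any labels are drawn.
\end{remark}

Appendix~\ref{app:main} contains the proof. Both directions rest on the following notion. A \emph{certificate} is a family of random vectors $\lambda_t\in\mathcal B$, each a function of $y_t$ alone, such that the variables $a_t(\theta)=\ip{\lambda_t}{\phi_\theta}$ satisfy
\begin{equation}\label{eq:cert}
\sum_t\E\,a_t(\theta)^2\le1\qquad\text{for all }\theta .
\end{equation}
Its value is $\val(\lambda)=\sum_t\E\ip{\lambda_t}{y_t}$. Condition \eqref{eq:cert} is the dual constraint of \eqref{eq:joint}, imposed only in expectation.

\begin{lemma}\label{lem:key}
Suppose that the tasks are independent and integrable and that $\lambda$ is a certificate. Put $W=\sup_\theta\sum_ta_t(\theta)^2$. Then, for every rule $S$,
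\[
\E R(SY)\ge\frac{\val(\lambda)}{\sqrt2},\qquad\qquad \E R^*(Y)\ge\frac{\val(\lambda)}{\sqrt{\min\{T,1+\E W\}}}.
\]
\end{lemma}

\begin{proof}
Let $\pi_t(\theta)=(1+\sum_{s\ne t}a_s(\theta)^2)^{-1/2}$, which is independent of $y_t$. Since $a_t(\theta)^2\le1$, we have $\pi_t(\theta)^{-2}\ge\sum_sa_s(\theta)^2$, and therefore
\begin{equation}\label{eq:selfnorm}
\sum_ta_t(\theta)^2\pi_t(\theta)^2\le1 .
\end{equation}
Jensen's inequality and \eqref{eq:cert} give $\bar\pi_t(\theta):=\E\pi_t(\theta)\ge2^{-1/2}$. If $SY$ has neurons $\theta_k$ and weights $v_k$, then Cauchy--Schwarz at each neuron yields
\[
\sqrt2\,R(SY)\ge\sum_t\sum_kv_{kt}\,a_t(\theta_k)\,\frac{\pi_t(\theta_k)}{\bar\pi_t(\theta_k)} .
\]
We may assume $\E R(SY)<\infty$, so that each inner sum is integrable. The neurons with $v_{kt}\neq0$, and these weights themselves, are determined by $y_t$. Given $y_t$, the $t$th inner sum thus has expectation $\sum_kv_{kt}a_t(\theta_k)$, which equals $\ip{\lambda_t}{y_t}$ by \eqref{eq:interp}. This proves the first inequality.

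For the second, let $\pi_t=\inf_\theta\pi_t(\theta)$. It is independent of $y_t$, and $\pi_t\ge\min\{T,1+W\}^{-1/2}$. Hence $\E\pi_t\ge\min\{T,1+\E W\}^{-1/2}$. Apply \eqref{eq:interp} and \eqref{eq:selfnorm} to an optimal network for $Y$:
\[
\sum_t\frac{\pi_t}{\E\pi_t}\ip{\lambda_t}{y_t}=\sum_k\sum_tv_{kt}\,a_t(\theta_k)\frac{\pi_t}{\E\pi_t}\le\sqrt{\min\{T,1+\E W\}}\ R^*(Y).
\]
The left side has expectation $\val(\lambda)$.
\end{proof}

A minimax argument shows that hybrid rules achieve the value of the best certificate. The advantage of joint training is thus controlled by $W$: after seeing all labels, it can search for neurons that happen to suit unusually many tasks. There are effectively $N^{O(d)}$ neurons to search, and at each of them $\sum_ta_t(\theta)^2$ has a Poisson-type tail. This gives (i).

\subsection{Illustration of the Lower Bound}
For (ii) we need such coincidences to be frequent enough to fit all the labels. Aliasing provides them. On a grid of integer points $(l,z)$, consider the two waves
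\[
y_1(l,z)=\cos\big(\tfrac{2\pi}3(z-l)\big),\qquad y_2(l,z)=\cos\big(\tfrac{4\pi}5(z-2l)\big).
\]
On the grid, the first is a function of $z-al$ for every $a\equiv1\pmod3$, and the second for every $a\equiv2\pmod5$. Both are functions of $z-7l$, so one family of parallel neurons fits them both. By the Chinese remainder theorem, $T$ waves with distinct prime periods always have a common direction, and a grid with $T^{O(T)}$ points is large enough to exploit it. No single task can tell which of its many directions is the common one. The gain is of order $\sqrt T$. In $\R^d$ we place $\lfloor d/2\rfloor$ such grids so that a hyperplane can cut them along independently chosen lines, which accounts for the factor $d$.

\section{Exchangeable Tasks and Kernel Rules}
We now show that neither independence nor the private neurons can be dropped from Theorem~\ref{th:main}(i). The multivariate analysis of \citet{nakhleh} assumes that the tasks are exchangeable, that is, that $P$ is invariant under permuting them. This permits much larger gains.

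\begin{theorem}\label{th:exch}
For every $X$ and $P$, we have $G(X,P)\le\sqrt{\min\{T,N\}}$. For every $d\ge2$ there is $c_d>0$ with the following property. For all large $N$, there are a set $X\subset\R^d$ of at most $N$ points, a number of tasks $T$, and an exchangeable law $P$ such that
\[
G(X,P)\ge c_d\,N^{(d-1)/(2d+1)} .
\]
Each task in this example is generated by a single ReLU neuron.
\end{theorem}

The exponent is $1/5$ in the plane and tends to the largest possible value $1/2$ as $d$ grows. See Appendix~\ref{app:exch} for the proof.

Next, restrict $g$ in \eqref{eq:hybrid} to be affine. This gives the \emph{kernel rule} $L_\mu$: minimum-norm interpolation with the kernel $\kappa_\mu$ and a free affine term. We take $\mu$ to be a probability measure for which $K_\mu=\sum_k\mu_k\phi_{\theta_k}\phi_{\theta_k}^\top$ is invertible on $V$. Then $u_k=\ip{\phi_{\theta_k}}{K_\mu^{-1}\Pi y}$, the affine term can be chosen linearly in $y$, and Cauchy--Schwarz gives
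\begin{equation}\label{eq:kernelcost}
R(L_\mu Y)\le\Big(\sum_t\ip{\Pi y_t}{K_\mu^{-1}\Pi y_t}\Big)^{1/2}.
\end{equation}
More generally, call a rule \emph{linear} if each $S_t$ is linear. To make the number of tasks meaningful, we require all tasks to have the same individual cost.

\begin{theorem}\label{th:kernel}
Let $\Delta=\min\{N^{1/2}T^{-1/4},\,NT^{-1/2}\}$, and consider i.i.d.\ tasks with $R^*(y_t)=1$ almost surely.
\begin{enumerate}[label=(\roman*)]
\item For every $X$, in any dimension, and every such law, $\ \inf_\mu\E R(L_\mu Y)\le(1+\Delta)\,\E R^*(Y)$.
\item Let $X=\{-n,\dots,n\}^2$ with $n\ge C$. For every $T\ge1$ there is such a law under which every linear rule $S$ satisfies $\E R(SY)\ge(1+c\Delta)\,\E R^*(Y)$.
\end{enumerate}
\end{theorem}

This is proved in Appendix~\ref{app:kernel}. Part (i) supports the kernel description of many-task learning, with a kernel that does not depend on the realized labels. Part (ii) shows how late that description can set in. For $0<\varepsilon\le1$, order $N^2/\varepsilon^2$ tasks are sufficient, and in the worst case necessary, for a fixed kernel to come within a factor $1+\varepsilon$ of joint training. With $T=N$ tasks on a planar grid, every linear rule can lose a factor of order $N^{1/4}$, whereas a hybrid rule loses $O(\sqrt{\log N/\log\log N})$.

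\section{Conclusion and Discussion}
In one dimension, tasks never need to communicate, and a kernel method is exactly optimal. These two facts extend differently to higher dimensions. For independent tasks the first survives up to a factor of order $\sqrt{d\log N/\log(d\log N)}$, which is sharp. The second can fail by a power of $N$, and is restored only when the number of tasks is of order $N^2$.

Two gaps remain. We have not determined the exact exponent in Theorem~\ref{th:exch} for fixed $d$, and Theorem~\ref{th:main}(ii) does not cover $N<d^{20}$ (we did not optimize the exponent $20$). Our results also concern only the value of the training objective. They do not bound test error or the time needed to compute a good hybrid rule.

\appendix
\section{Proofs of Main Results}
\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
We use the following minimax theorem \citep{fan}. Suppose that a real function $F(\mu,\lambda)$ is convex in $\mu$ on a convex set, and is concave and upper semicontinuous in $\lambda$ on a compact convex set. Then $\inf_\mu\max_\lambda F=\max_\lambda\inf_\mu F$.

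\paragraph{Hybrid rules achieve the value of the best certificate.}
For fixed $u$, the least value of $R(g)$ in \eqref{eq:hybrid} is $R^*(y-\sum_k\mu_ku_k\phi_{\theta_k})$. Insert \eqref{eq:dualball} and exchange the minimum over $u$ with the maximum over $\lambda$ to obtain
\[
h_\mu(y)=\max_{\lambda\in\mathcal B}\Big(\ip\lambda y-\frac12\sum_k\mu_k\ip\lambda{\phi_{\theta_k}}^2\Big).
\]
Let $(u_{kt})_k$ and $g_t$ solve \eqref{eq:hybrid} for task $t$. Since $\sqrt s\le(1+s)/2$,
\[
R(S_\mu Y)\le\sum_k\mu_k\Big(\sum_tu_{kt}^2\Big)^{1/2}+\sum_tR(g_t)\le\frac12\sum_k\mu_k+\sum_th_\mu(y_t).
\]
Taking expectations gives $\E R(S_\mu Y)\le\max_\lambda F(\mu,\lambda)$, where
\[
F(\mu,\lambda)=\sum_t\E\ip{\lambda_t}{y_t}+\frac12\sum_k\mu_k\Big(1-\sum_t\E\ip{\lambda_t}{\phi_{\theta_k}}^2\Big)
\]
and each $\lambda_t$ ranges over the measurable $\mathcal B$-valued functions of $y_t$. These families form a bounded, closed, convex subset of an $L^2$ space, which is therefore weakly compact. In $\lambda$, the function $F$ is concave and norm continuous on this set (by dominated convergence), hence weakly upper semicontinuous. In $\mu$ it is affine. Finally, $\inf_\mu F(\mu,\lambda)$ equals $\val(\lambda)$ if \eqref{eq:cert} holds, and $-\infty$ otherwise. The minimax theorem thus provides a certificate $\lambda$ with
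\begin{equation}\label{eq:duality}
\inf_\mu\E R(S_\mu Y)\le\val(\lambda).
\end{equation}
With Lemma~\ref{lem:key}, this proves the last assertion of (i). It also reduces the first assertion to the bound $\E W\le8L/\log L$.

\paragraph{Bounding $\E W$.}
If $\sigma_\theta$ is positive exactly on the subset $I$ of $X$, then $\phi_\theta$ lies in
\[
V_I=\{\Pi(\mathbf 1_I\cdot A|_X):A\text{ affine}\},\qquad\dim V_I\le d+1.
\]
Half-spaces have VC dimension $d+1$, so at most $(N+1)^{d+1}$ sets $I$ occur. In each $V_I$, choose a $\frac12$-net of the $R^*$-unit ball with at most $5^{d+1}$ elements. The union $\mathcal N$ of these nets satisfies $\log|\mathcal N|\le L$. The maximum of a seminorm over a unit ball is at most twice its maximum over a $\frac12$-net, so
\[
W\le4\max_{\psi\in\mathcal N}Z_\psi,\qquad Z_\psi=\sum_t\ip{\lambda_t}\psi^2 .
\]
Each $\psi$ lies in $\operatorname{conv}\{\pm\phi_\theta\}$. By convexity, $Z_\psi$ is therefore a sum of independent $[0,1]$-valued variables with $\E Z_\psi\le1$. Hence $\E e^{sZ_\psi}\le\exp(e^s-1)$ for $s>0$, and Jensen's inequality gives $\E\max_\psi Z_\psi\le(L+e^s-1)/s$. Taking $s=\log L$ proves (i).

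\paragraph{Inputs and tasks for (ii).}
Fix an integer $m$ with $2\le m\le T$, and put
\[
D=\min\{\lfloor d/2\rfloor,m\},\qquad k=\lceil m/D\rceil,\qquad n=(m+1)m^{6k}.
\]
Choose $2D\le d$ affinely independent points $o_1,o_1',\dots,o_D,o_D'$ in $\R^{d-1}$, and let $\gamma(j,l)=o_j+l(o_j'-o_j)$. For any $a,b\in\R^D$ there is an affine function $A_{a,b}$ on $\R^{d-1}$ with
\[
A_{a,b}(\gamma(j,l))=a_jl+b_j\qquad\text{for all }j,l .
\]
After dilating the chosen points, we may assume that $\|\nabla A_{a,b}\|_2\le1$ for all $a,b\in\{0,\dots,m^{6k}-1\}^D$. Let
\[
X=\{(\gamma(j,l),z):1\le j\le D,\ 1\le l\le m,\ 1\le z\le n\},
\]
with $j,l,z$ integers. We write these points as $(j,l,z)$ and call $j$ the \emph{block}. Note that $|X|=Dmn\le m^{6k+4}\le m^{10k}$.

Let $\mathcal Q$ consist of the first $m^2$ primes greater than $m$. They are odd. They are at most $(m^2+m)^2\le m^6$, because the $i$th prime is at most $i^2$ for $i\ge2$. For $q\in\mathcal Q$ put $\omega_q=\pi(q-1)/q\in[2\pi/3,\pi)$, so that $e^{\mathrm i\omega_q}$ is a primitive $q$th root of unity.

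The tasks are i.i.d. With probability $1-m/T$ a task is zero. Otherwise it is \emph{active}. An active task $t$ draws a block $j_t$, a prime $q_t\in\mathcal Q$, and a residue $\alpha_t$ modulo $q_t$, each uniformly, and has labels
\[
y_t(j,l,z)=\mathbf 1\{j=j_t\}\cos\big(\omega_{q_t}(z-\alpha_tl)\big).
\]

\paragraph{Every rule is expensive.}
For $y\in\R^X$ write $\partial y(j,l,z)=2y(j,l,z)-y(j,l,z+1)-y(j,l,z-1)$, and define $\lambda_t$ by
\[
\ip{\lambda_t}y=\frac1m\sum_{j,l}\sum_{z=2}^{n-1}y_t(j,l,z)\,\partial y(j,l,z).
\]
This functional depends only on $y_t$ and vanishes on affine functions, so $\lambda_t\in V$. As a function of $z$, a neuron is convex and its slope changes by at most $1$ in total. Hence $\sum_z|\partial\sigma_\theta(j,l,z)|\le1$ for all $j,l$. For an active task it follows that
\[
a_t(\theta)=\frac1m\operatorname{Re}\sum_{l=1}^mc_l\,e^{-\mathrm i\omega_{q_t}\alpha_tl},\qquad c_l=\sum_{z=2}^{n-1}e^{\mathrm i\omega_{q_t}z}\,\partial\sigma_\theta(j_t,l,z),\qquad|c_l|\le1 .
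\]
Thus $|a_t(\theta)|\le1$. The $c_l$ do not depend on $\alpha_t$, and the $m$ characters of $\alpha_t$ in this sum are orthogonal because $m<q_t$. So the mean of $a_t(\theta)^2$ over $\alpha_t$ is at most $1/m$. Inactive tasks have $\lambda_t=0$, and the expected number of active tasks is $m$. Therefore $\lambda$ is a certificate.

For an active task, $\partial y_t=(2-2\cos\omega_{q_t})y_t$, and the factor is at least $3$. Within block $j_t$, the sum of $y_t^2$ over any $q_t$ consecutive values of $z$ is $q_t/2$. Since $n-2\ge q_t$, we get $\ip{\lambda_t}{y_t}\ge3(n-2)/4\ge n/2$. By Lemma~\ref{lem:key}, every rule satisfies
\begin{equation}\label{eq:rulelower}
\E R(SY)\ge\frac{mn}{2\sqrt2}.
\end{equation}

\paragraph{Compatible tasks can share all their neurons.}
Call a set $\Gamma$ of active tasks \emph{compatible} if their primes are distinct and at most $k$ of them lie in any one block. We claim that such a set can be interpolated at cost at most $12n\sqrt{|\Gamma|}$.

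Let $Q_j\le m^{6k}$ be the product of the primes of the tasks of $\Gamma$ in block $j$, with empty product $1$. By the Chinese remainder theorem there are integers $0\le a_j<Q_j$ with $a_{j_t}\equiv\alpha_t\pmod{q_t}$ for every $t\in\Gamma$. For $b\in\prod_j\{0,\dots,Q_j-1\}$ and $(x',z)\in\R^{d-1}\times\R$, put
\[
U_b(x',z)=z-A_{a,b}(x').
\]
Then $\|\nabla U_b\|_2\le\sqrt2$, and $U_b$ maps $X$ into the integers of $[-n,n]$. Let $F_b:\R\to\R^\Gamma$ be the connect-the-dots interpolant, at these integers, of
\[
u\mapsto\big(\cos(\omega_{q_t}(u+b_{j_t}))\big)_{t\in\Gamma}.
\]
It has fewer than $2n$ knots, and each change of slope has norm at most $4\sqrt{|\Gamma|}$. Hence $R(F_b\circ U_b)\le12n\sqrt{|\Gamma|}$. At the input $(j,l,z)$, output $t$ of this network is
\[
\cos\big(\omega_{q_t}(z-a_jl-b_j+b_{j_t})\big).
\]
If $j=j_t$, this equals $y_t(j,l,z)$ for every $b$. If $j\ne j_t$, its average over $b_{j_t}$ is zero, because $q_t$ divides $Q_{j_t}$. So the average of $F_b\circ U_b$ over all $b$ interpolates the tasks of $\Gamma$. The claim follows from the convexity of $R$.

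\paragraph{Joint training is cheap.}
We partition the active tasks into compatible sets. A task whose prime is drawn by another active task forms a set by itself. The expected number of these is at most $m^2/|\mathcal Q|=1$. Order the remaining active tasks within each block, and let $\Gamma_r$, $r\ge1$, collect those in positions $(r-1)k+1,\dots,rk$ of all blocks.

If $t\in\Gamma_r$, then at least $(r-1)k$ other active tasks lie in its block. Given that $t$ is active, their number is binomial with mean at most $m/D\le k$. By the exponential Markov inequality, it reaches $(r-1)k$ with probability at most $\min\{1,e^{(e-1)k-(r-1)k}\}\le e^{3-r}$. Thus $\E|\Gamma_r|\le me^{3-r}$. Using one network for each set of the partition gives
\[
\E R^*(Y)\le12n\Big(1+\sum_{r\ge1}\sqrt{me^{3-r}}\Big)\le12n(1+7\sqrt m)\le96\,n\sqrt m .
\]
Together with \eqref{eq:rulelower}, this shows that $G(X,P)\ge\sqrt m/300$.

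\paragraph{Choice of $m$.}
Let $\tau=d\log N/\log(d\log N)$ and $m=\min\{T,\lfloor\tau/60\rfloor\}$. If $m<2$, then (ii) follows from $G\ge1$. Otherwise we only need to check that $|X|\le N$. Since $k\le1+3m/d$,
\[
\log|X|\le10\log m+30\,\frac md\log m .
\]
The choice of $m$ gives $\frac md\log m\le\frac1{60}\log N$, so the second term is at most $\frac12\log N$. If $m>d$, the first term is smaller than the second. If $m\le d$, it is at most $10\log d\le\frac12\log N$. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{th:exch}}\label{app:exch}
\paragraph{Upper bounds.}
A rule that fits each task at minimal cost has $R(SY)\le\sum_tR^*(y_t)\le\sqrt T\,R^*(Y)$ by \eqref{eq:mink}. Next, let $K_\mu$ maximize the determinant on $V$ over the compact set $\mathcal K=\operatorname{conv}\{\phi_\theta\phi_\theta^\top\}$. It is invertible because the $\phi_\theta$ span $V$. Differentiating $\log\det$ in the direction $\phi_\theta\phi_\theta^\top-K_\mu$ gives $\ip{\phi_\theta}{K_\mu^{-1}\phi_\theta}\le\dim V\le N$. By convexity, $\ip y{K_\mu^{-1}y}\le NR^*(y)^2$ on $V$. So \eqref{eq:kernelcost} and \eqref{eq:mink} give
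\begin{equation}\label{eq:john}
R^*(Y)\le R(L_\mu Y)\le\Big(N\sum_tR^*(y_t)^2\Big)^{1/2}\le\sqrt N\,R^*(Y).
\end{equation}

\paragraph{A point set with many distinguishable neurons.}
Let $q\ge d$ be prime and let $s=\lceil q^{3/(d-1)}\rceil$. For $l=0,\dots,q-1$, let $\gamma(l)\in\{0,\dots,q-1\}^{d-1}$ be the reduction of $(l,l^2,\dots,l^{d-1})$ modulo $q$. Any $d$ of these points are affinely independent, since the corresponding Vandermonde determinant is nonzero modulo $q$. The \emph{base points} are $(\gamma(l),z/s)$ for integers $0\le z<dqs$. For $a\in\{0,\dots,s-1\}^{d-1}$ and $b\in\{0,\dots,qs-1\}$, let $H$ be the zero set of
\[
U_H(x',x_d)=x_d-(a^\top x'+b)/s .
\]
There are $M=qs^d$ such hyperplanes. Each contains exactly $q$ base points, one for each $l$, and any $d$ of these span it.

Choose $0<\eta<1/(2s)$ so small that any set of base points lying within distance $\eta$ of one hyperplane is contained in a hyperplane. This is possible because there are finitely many such sets to consider, and each affinely spanning set has positive width. Let $X$ consist of the points $p$ and $p\pm\eta e_d$ for all base points $p$. Writing $N=|X|=3dq^2s$, we have $M/N\ge q^2/(3d)$. Put $y_H=(U_H)_+|_X$, so that $R^*(y_H)\le\|\nabla U_H\|_2\le\sqrt d$.

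The functional $\partial_py=(y(p+\eta e_d)-2y(p)+y(p-\eta e_d))/\eta$ vanishes on affine functions, and
\[
\partial_py_H=\mathbf 1\{p\in H\},\qquad\partial_p\sigma_\theta=\big(|w_d|-|w^\top p-b|/\eta\big)_+\in[0,1].
\]
The last quantity vanishes unless the hyperplane of $\theta$ passes within $\eta$ of $p$. Say that $\theta$ \emph{belongs to} $H$ if it passes within $\eta$ of at least $d$ base points of $H$. By the choice of $\eta$, no neuron belongs to two different $H$. For a scalar network $f$, let $m_H(f)$ be the sum of $|v_k|$ over its neurons that belong to $H$. If $f$ interpolates $y_H$, then summing $\partial_pf$ over the base points of $H$ gives
\begin{equation}\label{eq:dichotomy}
q\le q\,m_H(f)+d\,R(f).
\end{equation}

\paragraph{Two scenarios that no task can tell apart.}
Let $T=M$ and $y_t=y_{H_t}$. With probability $N^{-1/2}$, let $(H_1,\dots,H_T)$ be a uniformly random ordering of all $M$ hyperplanes. Otherwise, let all $H_t$ equal one uniformly random hyperplane. This law is exchangeable. In the first scenario $R^*(Y)\le\sqrt{dNM}$ by \eqref{eq:john}. In the second, one neuron fits all tasks and $R^*(Y)\le\sqrt{dM}$. Hence $\E R^*(Y)\le2\sqrt{dM}$.

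Fix a rule. Each $H_t$ is uniform in both scenarios, so the averages
\[
\bar m=\frac1M\sum_t\E\,m_{H_t}(S_ty_t),\qquad\bar R=\frac1M\sum_t\E R(S_ty_t)
\]
are unchanged by conditioning on the scenario. By \eqref{eq:dichotomy}, $\bar m+d\bar R/q\ge1$. In the first scenario the $H_t$ are distinct, so $R(SY)\ge\sum_tm_{H_t}(S_ty_t)$. In the second, which has probability at least $\frac12$, we use \eqref{eq:mink}. Since $\sqrt{M/N}\ge q/(2d)$,
\[
\E R(SY)\ge\frac{M\bar m}{\sqrt N}+\frac{\sqrt M\,\bar R}2\ge\frac{q\sqrt M}{2d}\Big(\bar m+\frac{d\bar R}q\Big)\ge\frac{q\sqrt M}{2d}.
\]
Thus $G(X,P)\ge q/(4d^{3/2})$, while $|X|\le6d\,q^{(2d+1)/(d-1)}$. For any large prescribed bound on $|X|$, Bertrand's postulate supplies a suitable $q$. \qed

\subsection{Proof of Theorem~\ref{th:kernel}}\label{app:kernel}
\paragraph{Choice of kernel for (i).}
We may assume that $y_t\in V$. On $V$, put $\Sigma=\E y_1y_1^\top$ and $\Sigma_\varepsilon=\Sigma+\varepsilon I$ with $\varepsilon>0$. Let $K=K_\mu$ minimize $\tr(\Sigma_\varepsilon K^{-1})$ over the invertible elements of $\mathcal K=\operatorname{conv}\{\phi_\theta\phi_\theta^\top\}$, and call the minimum $\rho^2$. It is attained because the objective tends to infinity near singular matrices. By \eqref{eq:kernelcost}, $\E R(L_\mu Y)\le\sqrt T\rho$.

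Let $U=\Sigma_\varepsilon^{1/2}K^{-1}/\rho$. Differentiating the objective in the direction $\phi_\theta\phi_\theta^\top-K$ gives $\|U\phi_\theta\|_2\le1$ for all $\theta$. Write $\|\cdot\|_*$ for the nuclear norm. By \eqref{eq:interp}, the vectors $z_t=Uy_t$ satisfy
\[
\|z_t\|_2\le1,\qquad R^*(Y)\ge\|UY\|_*=\tr Z^{1/2},\qquad\text{where }Z=\sum_tz_tz_t^\top .
\]
Let $\xi_j$ be the eigenvalues of $\E Z$, and let $\beta=\sum_j\sqrt{\xi_j}=\sqrt T\,\|U\Sigma^{1/2}\|_*$. We have $\|U\Sigma_\varepsilon^{1/2}\|_*=\rho$. Also, $U$ is bounded uniformly in $\varepsilon$, because the $\phi_\theta$ span $V$. Therefore
\begin{equation}\label{eq:beta}
\E R(L_\mu Y)\le\beta+o(1)\qquad\text{as }\varepsilon\to0 .
\end{equation}

\paragraph{Comparison with joint training.}
For $s>0$ let $b_t=z_t^\top(Z-z_tz_t^\top+sI)^{-1}z_t\le1/s$. The Sherman--Morrison formula gives
\[
\tr\big(Z(Z+sI)^{-1}\big)=\sum_t\frac{b_t}{1+b_t}\ge\frac s{1+s}\sum_tb_t .
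\]
Matrix inversion is operator convex and decreasing. With independence, this gives $\E b_t\ge\E\,z_t^\top(\E Z+sI)^{-1}z_t$, so $\sum_t\E b_t\ge\sum_j\xi_j/(\xi_j+s)$. Now integrate against $s^{-1/2}\,ds/\pi$, using
\[
\frac1\pi\int_0^\infty\frac{\xi}{\xi+s}\frac{ds}{\sqrt s}=\sqrt\xi,\qquad\frac1\pi\int_0^\infty\frac s{1+s}\,\frac\xi{\xi+s}\frac{ds}{\sqrt s}=\frac\xi{1+\sqrt\xi}.
\]
Writing $r=\E R^*(Y)$ and applying Cauchy--Schwarz, we obtain
\[
r\ge\E\tr Z^{1/2}\ge\sum_j\frac{\xi_j}{1+\sqrt{\xi_j}}\ge\frac{\beta^2}{N+\beta}.
\]
Thus $\beta(\beta-r)\le Nr$, which implies $\beta-r\le\min\{N,\sqrt{Nr}\}$. By \eqref{eq:mink}, $r\ge\sqrt T$, so $\beta\le(1+\Delta)r$. With \eqref{eq:beta}, this proves (i).

\paragraph{An operator with large trace.}
We turn to (ii), where $N=(2n+1)^2$. Let $\nu$ be the uniform probability measure on $\mathbb S^1\times[-2n,2n]$, and let
\[
X_0=\{p\in X:|p_1|\le n/10,\ n/2\le p_2<n\}.
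\]
Define $(Ay)(p)=2y(p)-y(p+e_2)-y(p-e_2)$ for $p\in X_0$, and $(Ay)(p)=0$ for all other $p\in X$. Since $A$ vanishes on affine functions, the trace of $\Pi A$ on $V$ is $\tr A=2|X_0|\ge cn^2$. We claim that for every neuron $\theta'$,
\begin{equation}\label{eq:flat}
\Pi A\phi_{\theta'}=\int u(\theta)\,\phi_\theta\,d\nu(\theta)\qquad\text{for some function $u$ with }|u|\le Cn .
\end{equation}

Put $\zeta=A\phi_{\theta'}$. Its entries are at most $1$ in absolute value, and they vanish at distance $1$ or more from the line of $\theta'$. Let $e$ be a unit vector along that line. Fix a smooth radial function $B$, compactly supported in the open unit disc and equal to $\|x\|_2^2/2$ near the origin. Fourier inversion in polar coordinates gives
\[
B(x)=\int_{\mathbb S^1}\psi(w^\top x)\,dw,\qquad\psi(s)=c\int_\R\widehat B(\xi,0)\,|\xi|\,e^{\mathrm i\xi s}\,d\xi,
\]
where $dw$ is the uniform probability measure. The function $\xi^4|\xi|\widehat B(\xi,0)$ and its first two derivatives are integrable, so $|\psi^{(4)}(s)|\le C(1+|s|)^{-2}$.

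The directional derivative $\partial_e^2B$ equals $1$ at the origin and $0$ at all other integer points. Hence $\zeta$ is interpolated by
\[
\sum_p\zeta(p)\,\partial_e^2B(x-p)=\int_{\mathbb S^1}F_w(w^\top x)\,dw,\qquad F_w(s)=(w^\top e)^2\sum_p\zeta(p)\,\psi''(s-w^\top p).
\]
If $\zeta(p)\ne0$ and $w^\top p$ lies in a given unit interval, then $p$ lies in a rectangle with sides $2$ and $3/|w^\top e|$. There are at most $C/|w^\top e|$ such points. Summing over unit intervals gives $|F_w''|\le C$. For $|s|\le2n$, the function $F_w(s)$ differs from $\int_{-2n}^{2n}F_w''(b)(s-b)_+\,db$ by an affine function. So \eqref{eq:flat} holds with $u(w,b)=4nF_w''(b)$.

\paragraph{Linear rules fit a random neuron expensively.}
A linear rule has the form $S_ty=\sum_k\ell_{kt}(y)\sigma_{\theta_k}+\text{affine}$, with finitely many distinct lines $\theta_k$ and linear functionals $\ell_{kt}$. Let $\mathcal I=\{k:A\phi_{\theta_k}\ne0\}$. By \eqref{eq:interp}, $\Pi Ay=\sum_{k\in\mathcal I}\ell_{kt}(y)\,\Pi A\phi_{\theta_k}$ for $y\in V$. Taking the trace and using \eqref{eq:flat}, we get
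\[
cn^2\le\sum_{k\in\mathcal I}\ell_{kt}(\Pi A\phi_{\theta_k})\le Cn\int\sum_{k\in\mathcal I}|\ell_{kt}(\phi_\theta)|\,d\nu(\theta).
\]
Thus, for every linear rule and every $t$,
\begin{equation}\label{eq:randomneuron}
\int\sum_{k\in\mathcal I}|\ell_{kt}(\phi_\theta)|\,d\nu(\theta)\ge\Lambda:=c\sqrt N .
\end{equation}
We assume that $n\ge14$ is large enough that $\Lambda\ge4$.

\paragraph{Common and rare tasks.}
Let $\chi(y)=y(e_2)-2y(0)+y(-e_2)$, so that $\chi(\phi_\theta)=(|w_2|-|b|)_+\in[0,1]$. The vector $y^\circ=\phi_{(e_2,0)}$ has $\chi(y^\circ)=1$, and hence $R^*(y^\circ)=1$. If both $A\phi_\theta$ and $\chi(\phi_\theta)$ are nonzero, then $|w^\top p|\le2$ for some $p\in X_0$. This forces $|w_2|\le\frac15+\frac4n\le\frac12$. So the numbers $\chi_k=\chi(\phi_{\theta_k})$ satisfy $\chi_k\le\frac12$ for $k\in\mathcal I$.

Put $j=\min\{\sqrt T,\Lambda^2/16\}\ge1$. Independently, each task is \emph{rare} with probability $j/T$ and \emph{common} otherwise. A common task has labels $y^\circ$. A rare task draws $\theta\sim\nu$ and has labels $\phi_\theta/R^*(\phi_\theta)$, or $y^\circ$ if $\phi_\theta=0$. If $J$ is the number of rare tasks, then
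\[
R^*(Y)\le\sqrt{T-J}+J,\qquad\E R^*(Y)\le2\sqrt T .
\]
Split each output weight of $SY$ into its common and rare coordinates, $v_k=(v_k',v_k'')$. Then
\[
\|v_k\|_2\ge\chi_k\|v_k'\|_2+(1-\chi_k^2)^{1/2}\|v_k''\|_2 .
\]
Every coordinate of $\sum_k\chi_kv_k'$ equals $\chi(y^\circ)=1$. Summing over $k$ therefore gives
\[
R(SY)\ge\sqrt{T-J}+\frac{\sqrt3}2\,J^{-1/2}\sum_{t\text{ rare}}\ \sum_{k\in\mathcal I}|\ell_{kt}(y_t)|,
\]
where the last term is zero if $J=0$. Condition on the set of rare tasks, and use \eqref{eq:randomneuron} together with $R^*(\phi_\theta)\le1$. This yields
\[
\E R(SY)-\E R^*(Y)\ge\frac{\sqrt3}2\,\Lambda\,\E\sqrt J-j .
\]
By H\"older's inequality, $\E\sqrt J\ge(\E J)^{3/2}(\E J^2)^{-1/2}\ge\sqrt{j/2}$. Also $j\le\Lambda\sqrt j/4$, so the right side is at least $\Lambda\sqrt j/3$. Dividing by $\E R^*(Y)\le2\sqrt T$, we conclude that
\[
\frac{\E R(SY)}{\E R^*(Y)}-1\ge\min\Big\{\frac{\Lambda}{6T^{1/4}},\ \frac{\Lambda^2}{24\sqrt T}\Big\}\ge c\Delta .
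\]
This proves (ii). \qed

\end{document}
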